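# A Symmetric Rank One Method with a Two-dimensional Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the Symmetric Rank One (SR1) quasi-Newton method for minimizing a function of $n$ variables. The usual proofs of its superlinear convergence assume properties of the steps or matrices which the method does not enforce. We describe a version, using one gradient per iteration, that needs no such assumptions. When the quasi-Newton step fails it searches the plane of that step and the gradient, and after a skipped update it may make a rank-two correction.

If the function is bounded below and has a Lipschitz gradient, the gradients tend to zero from any starting point and any symmetric starting matrix. Suppose also that the iterates have a limit point where the Hessian is positive definite and locally Lipschitz. Then the matrices converge, and the iterates converge Q-superlinearly with R-order at least $\sqrt{\tau_n}$, where $\tau_n>1$ solves $\tau^{n+1}=\tau^n+1$. We also show that, on this class of functions, no deterministic method using function and gradient values can guarantee an order above $\tau_{n-1}$ per evaluation. Both orders are $1+\Theta((\log n)/n)$.

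## 1 Introduction

We consider the unconstrained minimization of a twice continuously differentiable function $f(x)$ of $n\ge2$ variables, and write $g=\nabla f(x)$, $G=\nabla^2f(x)$. Norms are Euclidean or spectral. A quasi-Newton method keeps a symmetric estimate $B$ of $G$ and tries the step $p=-B^{-1}g$. After moving to $x^+=x+s$ it forms $y=g^+-g$ and $r=y-Bs$. The SR1 update is

$$B^+=B+\frac{rr^T}{r^Ts}.\tag{1.1}$$

It is customary to fix $c\in(0,1)$ and to skip the update unless

$$|r^Ts|\ge c\,\|r\|\,\|s\|>0.\tag{1.2}$$

Since (1.1) does not preserve positive definiteness, $p$ may point uphill. Bartholomew-Biggs (2003) dealt with the same difficulty in Newton's method by taking a composite step in the plane of $p$ and $g$, and suggested in his conclusions that this might also serve for SR1. Descent is only part of the problem, however, because the rate of convergence of SR1 is itself incompletely understood. The closest earlier results are as follows.

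*(i)* Conn, Gould & Toint (1991) show that $B$ tends to the true Hessian if the iterates converge, (1.2) always holds and the steps are uniformly linearly independent. Kelley & Sachs (1998) give conditions for local convergence.

*(ii)* Khalfan, Byrd & Schnabel (1993) and Byrd, Khalfan & Schnabel (1996) dispense with independence. They obtain $(n+1)$-step superlinear convergence, assuming among other things that (1.2) always holds and that the matrices stay bounded.

*(iii)* Ye et al (2023) inflate $B$ before every update so that it overestimates the Hessian. For strongly convex functions this gives a local bound of the form $(C/k)^{k/2}$, which is superlinear but does not imply an order above one.

*(iv)* Orders above one are known for other methods. Broyden's method has R-order at least $2^{1/(2n)}$ (Gay (1979)). The sequential secant method has R-order at least $\tau_n$ if its points remain in general position (Ortega & Rheinboldt (1970)), and Schuller (1974) treats quasi-Newton methods under a similar hypothesis. Polak (1974) and Brent (1973) avoid such hypotheses by spending extra evaluations on differences. A recent BFGS method converges doubly exponentially by using exact eigenvector information involving the true Hessian (arXiv:2612.45875).

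Here $x_k\to x^*$ with *R-order at least* $\rho$ means that $\liminf|\log\|x_k-x^*\||^{1/k}\ge\rho$. The number $\tau_n>1$ is defined by

$$\tau_n^{\,n}(\tau_n-1)=1,\qquad\text{so that}\qquad\log\tau_n\sim\frac{\log n}{n}\quad(n\to\infty).\tag{1.3}$$

In sections two and three we develop Bartholomew-Biggs's suggestion into an algorithm. In section four we first prove a bounded deterioration inequality for the standard scheme (1.1), (1.2). We then show that, if the new algorithm has a strong local minimizer as a limit point and the derivatives are Lipschitz, it converges Q-superlinearly with R-order at least $\sqrt{\tau_n}$. Section five bounds the order that any deterministic gradient method can guarantee, and section six contains some discussion.

## 2 The two-dimensional search and the update

On a quadratic function, (1.1) is a step of symmetric Gaussian elimination on $G-B$, with pivot $r^Ts$. Both of the devices below are ways of finding a usable pivot.

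### 2.1 The composite step

The algorithm carries a steepest descent step length $h>0$, which is never increased. For a fixed $\Lambda>0$, we call a step $s$ *acceptable* if

$$f(x+s)\le f(x)-\tfrac14h\|g\|^2\quad\text{and}\quad\|s\|\le2h\|g\|+\Lambda\|g\|^{1/2}.\tag{2.1}$$

If $B$ is nonsingular and $p$ is acceptable we take the *full step* $s=p$. Otherwise we search $V=\mathrm{span}\{p,g\}$, where $p$ denotes a nonzero null vector of $B$ if $B$ is singular.

Let $\bar p\in V$ be orthogonal to $g$ and of length $\|g\|$, with $\bar p=0$ if $V$ is a line. We form three trial steps

$$s^{(j)}=h(-g+j\bar p),\qquad j=-1,0,1,\tag{2.2}$$

and halve $h$, if necessary, until

$$f(x+s^{(j)})\le f(x)-\tfrac12h\|g\|^2\quad\text{for all three }j.\tag{2.3}$$

The error of the quadratic model $Q(s)=g^Ts+s^TBs/2$ is

$$D(s)=f(x+s)-f(x)-Q(s).$$

As the composite step we may take any acceptable $s\in V$ such that

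$$|D(s)|\ge c\max_j|D(s^{(j)})|.\tag{2.4}$$

The trial step with the largest $|D|$ always qualifies. One may first try a more ambitious step, such as that of Bartholomew-Biggs (2003), and keep it if it passes (2.1) and (2.4).

The purpose of (2.4) is that $2D(s)$ estimates $r^Ts$. Function values therefore locate a good pivot before a gradient is computed.

### 2.2 Making use of a skipped update

After a full step we have $r=g^+$. If the update is then skipped, the *next* step makes a good angle with this unused residual, provided that it is a good descent step. We exploit this through the familiar family of symmetric secant updates (see Dennis & Moré (1977))

$$B^+=B+\frac{rv^T+vr^T}{v^Ts}-\frac{(r^Ts)\,vv^T}{(v^Ts)^2}.\tag{2.5}$$

This formula is unaffected by the scaling of $v$, and $v=r$ gives (1.1). After a skip we can take $v=g$, which is the residual of the previous iteration.

### 2.3 A worked example

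Let $f=(3x_1^2+x_2^2)/4$ and start at $(2/3,\,2)^T$. The steps $s=-g$ produce

$$g_k=2^{-k}\big((-1)^k,\ 1\big)^T.$$

If $B_0=I$ these are full steps, and $r^Ts=0$ for every one of them. The standard method never updates and converges only linearly. On the second iteration, however, (2.5) with $v=g$ gives $B^+=\mathrm{diag}(3/2,\,1/2)=G$.

If instead $B_0=\mathrm{diag}(-1/2,\,5/2)$, then $p$ is uphill at all these points. Falling back on $s=-g$ again gives $r^Ts=0$ for ever. But at the starting point the steps (2.2) have model errors $4h^2$, $0$ and $-4h^2$, so (2.4) selects a step with a nonzero pivot.

## 3 Algorithmic considerations

We measure the residual of iteration $k$ by $\sigma_k$ and use a threshold $\delta_k$, where

$$\sigma_k=\|r_k\|/\|s_k\|,\qquad\delta_k=e^{-\sqrt k}.$$

After a skip we use the old residual unless the new one is more than twice as large and also exceeds $\delta_k$. Moving on to the larger residual imitates rook pivoting for indefinite matrices (Ashcraft, Grimes & Lewis (1998)). The threshold prevents this from wasting too many steps.

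The initial point, the symmetric matrix $B_0$ and $h_0>0$ are arbitrary. The algorithm stops if $g=0$. Otherwise iteration $k$ is as follows, and the labels name its four possible outcomes.

**Algorithm 1**

```
Calculate p
if B is nonsingular and p is acceptable then
    set s = p and calculate g⁺, r and σ_k
    if iteration k−1 was a skip, gᵀs ≠ 0 and σ_k ≤ max(2σ_{k−1}, δ_k) then
        update B by (2.5) with v = g                       [rank-two]
    else if (1.2) holds then
        update B by (1.1)                                  [rank-one]
    else
        leave B unchanged                                  [skip]
    end if
else
    while (2.3) fails, set h = h/2
    choose an acceptable s in V which satisfies (2.4)
    calculate g⁺ and r; if rᵀs ≠ 0 update B by (1.1)       [composite]
end if
set x⁺ = x + s
```

Each iteration uses one new gradient. So long as full steps are acceptable and (1.2) holds, this is the ordinary SR1 method.

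## 4 Convergence issues

### 4.1 The effect of the updates

Let $G^*$ be any fixed symmetric matrix and put $E=G^*-B$. With $u=s/\|s\|$ and $w=r/\|s\|$, the update (2.5) becomes

$$E^+=E-\frac{wv^T+vw^T}{b}+\frac{d\,vv^T}{b^2},\qquad b=u^Tv\ne0,\quad d=u^Tw.\tag{4.1}$$

We say that it has *error at most* $\varepsilon$ if, for some unit vector $u'$,

$$\|w-Eu\|\le\varepsilon,\qquad\|v-Eu'\|\le\varepsilon.\tag{4.2}$$

For SR1 we take $v=w$ and $u'=u$. For a rank-two iteration we take $u'$ and $v$ to be the $u$ and $w$ of the preceding skip, which used the same $E$. In both cases (4.2) holds if $\|y-G^*s\|\le\varepsilon\|s\|$ for the steps concerned.

Determinants are a standard tool for positive definite updates (Byrd & Nocedal (1989)). Since $E$ may be indefinite or singular, we use an imaginary shift. For $t>0$ let

$$\Phi_t(E)=\log|\det(E+itI)|-n\log t=\tfrac12\sum_j\log\big(1+\lambda_j(E)^2/t^2\big)\ge0,$$

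where the $\lambda_j(E)$ are the eigenvalues of $E$. We write

$$\Delta(t)=\Phi_t(E^+)-\Phi_t(E),\qquad m=1+\varepsilon^2/t^2.$$

**Lemma 1** Let the update (4.1) have error at most $\varepsilon$. Then

$$\Delta(t)\le2\log\big(1+\|E^+-E\|/t\big).\tag{4.3}$$

If $v=w$ then

$$\Delta(t)\le\log(2mt/|d|).\tag{4.4}$$

If $|b|\ge\gamma\|v\|$ with $0<\gamma\le1$, then $\|E^+-E\|\le3\|w\|/\gamma^2$ and

$$\Delta(t)\le\log(10m^2/\gamma^2)+\min\{0,\ \log(t/\|v\|)\}.\tag{4.5}$$

**Proof**

Put $A=E+itI$, so that $A^T=A$ and $\|A^{-1}\|\le1/t$. Then $e^{\Delta(t)}=|\det(I+A^{-1}(E^+-E))|$. At most two eigenvalues of this matrix differ from one, and each has modulus at most $1+\|E^+-E\|/t$. This gives (4.3).

We have $E^+=E-WP^{-1}W^T$, where

$$W=(v\ \ w),\qquad P=\begin{pmatrix}0&b\\b&d\end{pmatrix}.$$

Hence

$$e^{\Delta(t)}=|\det Z|/b^2,\qquad Z=P-W^TA^{-1}W.\tag{4.6}$$

Write $w=Au+z$ and $v=Au'+z'$. The real parts of $z$ and $z'$ have norm at most $\varepsilon$ and their imaginary parts have norm $t$. Thus $\|z\|,\|z'\|\le t\sqrt m$. Now

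$$v^TA^{-1}w-v^Tu=v^TA^{-1}z=u'^Tz+z'^TA^{-1}z,\tag{4.7}$$

and the right hand side has modulus at most $2mt$. The same calculation applies to $w^TA^{-1}w$ and $v^TA^{-1}v$. Therefore

$$|Z_{12}|\le2mt,\qquad|Z_{22}|\le2mt,\qquad|Z_{11}|\le\|v\|+2mt.$$

If $v=w$ then $E^+=E-ww^T/d$, so $e^{\Delta(t)}=|1-w^TA^{-1}w/d|=|Z_{22}/d|$. This proves (4.4).

If $t\le\|v\|$, the bounds on $Z$ give

$$|\det Z|\le2mt\|v\|+8m^2t^2\le10m^2t\|v\|.$$

For every $t$ we also have $|Z_{11}|\le\|v\|^2/t$, and the middle expression in (4.7) gives $|Z_{12}|\le\sqrt m\,\|v\|$. Hence $|\det Z|\le3m\|v\|^2$. Substituting these two estimates in (4.6) yields (4.5). The bound on $\|E^+-E\|$ follows directly from (4.1). ∎

Thus an update with a good angle reduces $\Phi_t$ at scales well below $\|v\|$ and above $\varepsilon$, and increases it only moderately at larger scales. We now average over scales so that the reduction prevails.

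Given $K\ge1$ and $0<T\le\infty$, put $\theta=1/(8K)$ and

$$\Psi_T(E)=\frac1{I_\theta}\int_0^T\Phi_t(E)\,t^{\theta-1}dt,\qquad I_\theta=\frac12\int_0^\infty\log(1+t^{-2})\,t^{\theta-1}dt.$$

A change of variable shows that

$$0\le\Psi_T(E)\le\Psi_\infty(E)=\sum_j|\lambda_j(E)|^\theta.$$

**Lemma 2** Suppose that $\nu\in(0,T]$ is finite and that

$$\Delta(t)\le\begin{cases}K+2\log m+\log(t/\nu)&\text{for }0<t\le\nu,\\2\log(1+e^K\nu/t)&\text{for }\nu<t<T.\end{cases}$$

Then

$$\Psi_T(E^+)\le\Psi_T(E)-\tfrac14\nu^\theta+4\varepsilon^\theta.\tag{4.8}$$

**Proof**

We have

$$\int_0^\nu\big(K+\log(t/\nu)\big)t^{\theta-1}dt=\Big(\frac K\theta-\frac1{\theta^2}\Big)\nu^\theta=-56K^2\nu^\theta,$$

while the term $2\log m$ contributes at most $4I_\theta\varepsilon^\theta$. Since $\log(1+a)\le Ka^{1/K}$ for $a\ge0$, the range $t>\nu$ contributes at most

$$2eK\int_\nu^\infty(\nu/t)^{1/K}t^{\theta-1}dt=\frac{16e}{7}K^2\nu^\theta\le7K^2\nu^\theta.$$

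Finally, $\frac12\log(1+t^{-2})$ is at most $\log(1/t)+t^2/2$ for $t\le1$ and at most $t^{-2}/2$ for $t\ge1$. Hence $I_\theta\le\theta^{-2}+1\le128K^2$, and (4.8) follows because $49/128>1/4$. ∎

**Lemma 3** Let $E_0,E_1,\dots$ be generated by updates (4.1), all satisfying $|b|\ge\gamma\|v\|$ for one $\gamma\in(0,1]$. Let update $j$ use the vector $v_j$ and have error at most $\varepsilon_j>0$. Suppose that $\varepsilon_j$ decreases to zero and that $\|v_j\|\ge\kappa\,\varepsilon_{j+1}/\varepsilon_j$ for some $\kappa>0$. Then

$$\liminf|\log\varepsilon_j|^{1/j}\ge\tau_n.$$

**Proof**

Put $a_j=-\log\varepsilon_j$. By discarding some initial terms we may suppose that all $a_j>0$. The quantity $\Omega_t(E)=\log|\det(E+itI)|$ increases with $t$ and is at least $n\log t$.

Fix $N\ge n$ and let $t_j=\varepsilon_{\min(j,N-n)}$. Then $t_j\ge\varepsilon_j$ and $t_j\ge t_{j+1}$. So (4.5), with $m\le2$, gives

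$$\Omega_{t_{j+1}}(E_{j+1})\le\Omega_{t_j}(E_j)+C+\log t_j+a_{j+1}-a_j,$$

where $C$ depends only on $\gamma$ and $\kappa$.

We sum this over $0\le j<N$. The last $n$ terms $\log t_j$ add up to $n\log t_N$, which is at most $\Omega_{t_N}(E_N)$. What remains is

$$a_N\ge\sum_{j<N-n}a_j-O(N).\tag{4.9}$$

Let $1<\rho<\tau_n$ and choose $\phi\in(0,1)$ with $\phi^2\ge\rho^n(\rho-1)$. Because $a_j\to\infty$, the $O(N)$ term is negligible compared with the sum. Hence there is an $N_0$ such that, for $N\ge N_0$,

$$a_N\ge\phi\sum_{j<N-n}a_j\qquad\text{and}\qquad\rho^{N-n}-1\ge\phi\rho^{N-n}.$$

Choose $\beta>0$ with $a_j\ge\beta\rho^j$ for $j<N_0$. Induction then gives

$$a_N\ge\frac{\phi^2\beta\rho^{N-n}}{\rho-1}\ge\beta\rho^N$$

for all $N\ge N_0$. Since $\rho<\tau_n$ was arbitrary, the Lemma follows. ∎

The first consequence is a bounded deterioration inequality, in the sense of Broyden, Dennis & Moré (1973), for the standard SR1 update. Its constants do not depend on $n$ or $B$.

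**Theorem 1** Let $B^+$ be given by (1.1), let (1.2) hold, and let $\|y-G^*s\|\le\varepsilon\|s\|$. Then, with $\theta=1/(8\log(10/c^2))$,

$$\sum_j|\lambda_j(B^+-G^*)|^\theta\le\sum_j|\lambda_j(B-G^*)|^\theta-\frac14\Big(\frac{\|r\|}{\|s\|}\Big)^\theta+4\varepsilon^\theta.$$

**Proof**

Take $v=w$ and $\gamma=c$ in Lemma 1. Then (4.3) and (4.5) supply the hypotheses of Lemma 2 with $K=\log(10/c^2)$, $\nu=\|w\|$ and $T=\infty$. ∎

From now on $G^*$ is the Hessian at a point $x^*$, and $e_k=\|x_k-x^*\|$.

**Theorem 2** Let $G$ be Lipschitz near $x^*$, and let $x_k\to x^*$ R-linearly, with nonzero steps. Starting from any symmetric $B_0$, apply (1.1) when (1.2) holds and skip otherwise. Then $B_k$ converges.

Suppose in addition that $x^*$ is stationary, that $G^*$ is nonsingular, and that (1.2) and $B_ks_k=-g_k$ hold for all large $k$. Then $x_k$ converges Q-superlinearly, with R-order at least $\tau_n$.

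**Proof**

If $M>0$ is a Lipschitz constant for $G$, then for large $k$ we may take $\varepsilon_k=M\max(e_k,e_{k+1})$ in Theorem 1. We have $\sum\varepsilon_k^\theta<\infty$, so the sum of $\sigma_k^\theta$ over the updating iterations is finite. These iterations change $B$ by at most $\sigma_k/c$. Hence $B_k$ converges.

Under the additional hypotheses $\sigma_k\to0$ and, for large $k$,

$$\|g_{k+1}\|=\sigma_k\|s_k\|\le\sigma_k(e_k+e_{k+1}).$$

Since $\|g_{k+1}\|$ is at least a positive multiple of $e_{k+1}$, it follows that $e_{k+1}/e_k=O(\sigma_k)\to0$. Eventually, therefore, $\varepsilon_k=Me_k$ is decreasing and Lemma 3 applies. ∎

The example in section 2.3 shows that the second conclusion can fail when infinitely many updates are skipped.

### 4.2 Convergence of Algorithm 1

We suppose that the algorithm does not stop after finitely many iterations.

**Assumption 1** The function $f$ is bounded below and its gradient has Lipschitz constant $L$.

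**Theorem 3** Under Assumption 1, $h$ is never less than $\bar h=\min(h_0,1/(4L))$, and

$$\sum_k\|g_k\|^2\le4\big(f(x_0)-\inf f\big)/\bar h.$$

In particular $g_k\to0$ and $s_k\to0$.

**Proof**

The steps (2.2) satisfy $g^Ts^{(j)}=-h\|g\|^2$ and $\|s^{(j)}\|^2\le2h^2\|g\|^2$. Thus

$$f(x+s^{(j)})\le f(x)-h(1-Lh)\|g\|^2,$$

and (2.3) holds whenever $h\le1/(2L)$. This proves the bound on $h$. The other statements follow from (2.1). ∎

**Assumption 2** The iterates have a limit point $x^*$ at which $G^*$ is positive definite and near which $G$ is Lipschitz.

Given Assumption 1, this holds automatically for a strongly convex function with a locally Lipschitz Hessian. We write $a_k\asymp b_k$ when the ratio lies between two positive constants for all large $k$.

**Lemma 4** Under Assumptions 1 and 2, $x_k\to x^*$ and $h$ is eventually constant. Let $\varepsilon_k$ be a sufficiently large fixed multiple of $(f(x_k)-f(x^*))^{1/2}$. Then

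$$e_k\asymp\|g_k\|\asymp\|s_k\|\asymp\varepsilon_k,$$

and there are constants $q\in(0,1)$ and $\gamma\in(0,c]$ such that, for large $k$,

$$\varepsilon_{k+1}\le q\varepsilon_k,\qquad\|y_k-G^*s_k\|\le\varepsilon_k\|s_k\|,\qquad|g_k^Ts_k|\ge\gamma\|g_k\|\|s_k\|.\tag{4.10}$$

On full steps,

$$\sigma_k\asymp\varepsilon_{k+1}/\varepsilon_k.\tag{4.11}$$

**Proof**

By Theorem 3, $x^*$ is stationary and $h$ is halved only finitely often. Also $f(x_k)$ decreases to $f(x^*)$.

Take a ball of radius $R$ about $x^*$ in which $G$ is Lipschitz and its eigenvalues are at least $\mu>0$. For large $k$ we have $\|s_k\|\le R/2$ and $f(x_k)-f(x^*)\le\mu R^2/8$. If $e_k\le R/2$ then $x_{k+1}$ lies in the ball, and strong convexity gives $e_{k+1}\le R/2$. So the iterates eventually stay in the ball. There $e_k\asymp\|g_k\|\asymp\varepsilon_k\to0$.

The first inequality in (4.10) now follows from (2.1). The second follows from the Lipschitz continuity of $G$, because $e_k$ and $e_{k+1}$ are both $O(\varepsilon_k)$. Convexity in the ball and (2.1) give

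$$-g_k^Ts_k\ge h\|g_k\|^2/4,$$

while $\|s_k\|\le e_k+e_{k+1}=O(\|g_k\|)$. These imply $\|s_k\|\asymp\|g_k\|$ and the third inequality. Finally (4.11) holds because $r_k=g_{k+1}$ on a full step. ∎

**Lemma 5** Under Assumptions 1 and 2 there is a $\pi_0>0$ such that every sufficiently late composite iteration satisfies

$$|r^Ts|\ge\pi_0\|s\|^2.$$

**Proof**

We take $k$ so large that $h$ no longer changes. For any step of length $O(\|g\|)$, Taylor's theorem gives

$$D(s)=\tfrac12s^TEs+O(\varepsilon_k\|g\|^2),\tag{4.12}$$

where the remainder does not involve $B$. Let $\chi$ be the largest value of $|u^TEu|$ over unit vectors $u\in V$. We first show that $\chi$ is bounded away from zero.

Suppose that $\chi\le\mu/2$. Then $u^TBu\ge\mu/2$ for unit $u\in V$. In particular $p$ is not a null vector, so $B$ is nonsingular and $Bp=-g$. It follows that $p$ minimizes $Q$ on $V$ and that $\|p\|\le2\|g\|/\mu$. For large $k$, therefore, $p$ passes the length test in (2.1). From $Q(p)\le Q(s^{(0)})$, (2.3) and (4.12) we get

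$$f(x+p)-f(x)\le f(x+s^{(0)})-f(x)+D(p)-D(s^{(0)})\le\big(-\tfrac12h+C(\chi+\varepsilon_k)\big)\|g\|^2,$$

with $C$ independent of $k$. But $p$ was not acceptable, so $C(\chi+\varepsilon_k)>h/4$. In all cases, then, $\chi\ge\chi_0=\min(\mu/2,\,h/(8C))$ for large $k$.

A symmetric $2\times2$ matrix whose quadratic form has modulus at most one at $(1,-1)$, $(1,0)$ and $(1,1)$ has diagonal entries bounded by $1$ and $2$, and off-diagonal entry bounded by $1/2$. Its norm is therefore less than 3. Applying this to $E$ on $V$ gives

$$\max_j|s^{(j)T}Es^{(j)}|\ge\chi_0h^2\|g\|^2/3,$$

which is also true when $V$ is a line.

By (2.4) and (4.12), the chosen step has $|D(s)|\ge c\chi_0h^2\|g\|^2/7$ for large $k$. Lemma 4 and (4.12) show that $\|s\|\asymp\|g\|$ and $r^Ts=2D(s)+O(\varepsilon_k\|g\|^2)$. The result follows. ∎

We can now establish the main results.

**Theorem 4** Under Assumptions 1 and 2, Algorithm 1 makes only finitely many composite iterations, the matrices $B_k$ converge, and $e_{k+1}/e_k\to0$.

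**Proof**

We consider only iterations late enough for Lemmas 4 and 5 to apply. By (4.11) there is a finite $T$ with $\sigma_k\le T$ on all full steps. Put

$$K=\max\{\log(10/\gamma^2),\ \log(2T/\pi_0)\},\qquad\theta=1/(8K).$$

An update at iteration $k$ has error at most $\varepsilon_{k-1}$. For a rank-one update $\|v_k\|=\sigma_k$, and for a rank-two update $\|v_k\|=\sigma_{k-1}$. Both satisfy $|b|\ge\gamma\|v_k\|$, by (1.2) and (4.10) respectively. There are three cases.

*Case 1: a composite iteration.* By Lemma 5 and (4.4),

$$\Delta(t)\le K+\log m+\log(t/T).$$

Hence (4.8) holds with $\nu=T$. No bound on the size of the update is needed, because the range $\nu<t<T$ is empty.

*Case 2: a rank-one iteration, or a rank-two iteration with $\sigma_k\le2\sigma_{k-1}$.* Here $\|E^+-E\|\le6\|v_k\|/\gamma^2\le e^K\|v_k\|$. By (4.3) and (4.5), inequality (4.8) holds with $\nu=\|v_k\|$.

*Case 3: any other rank-two iteration.* Here $\|v_k\|\le\sigma_k\le\delta_k$ and $\|E^+-E\|\le3\delta_k/\gamma^2$. Integrating (4.3) shows that $\Psi_T$ increases by at most $O(\delta_k^\theta)$.

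Now $\Psi_T\ge0$, and the series $\sum\varepsilon_k^\theta$ and $\sum\delta_k^\theta$ converge. Summing over the iterations, we find that Case 1 occurs finitely often and that

$$\sum\|v_k\|^\theta<\infty,\tag{4.13}$$

where the sum is over the rank-one and rank-two iterations. On these iterations $\sigma_k\le\max(2\|v_k\|,\delta_k)$, so the sum of their $\sigma_k^\theta$ is finite too.

It remains to consider the skips after the last composite iteration. We call a maximal run of consecutive skips a *gap*. If iteration $k-1$ is a skip and iteration $k$ is not rank-two, then

$$\sigma_k>\max(2\sigma_{k-1},\delta_k).\tag{4.14}$$

So $\sigma_k$ more than doubles at each step within a gap. Since $0<\sigma_k\le T$, every gap ends.

If a gap is followed by an update at iteration $j$, then $\|v_j\|\ge\sigma_{j-1}$. This is an equality for a rank-two update, and it follows from (4.14) for a rank-one update. The sum of $\sigma_k^\theta$ over the gap is therefore at most $\|v_j\|^\theta/(1-2^{-\theta})$.

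Together with (4.13), this shows that $\sum\sigma_k^\theta<\infty$ over all iterations. Hence $e_{k+1}/e_k\to0$ by (4.11). Also $\|B_{k+1}-B_k\|\le3\sigma_k/\gamma^2$ for large $k$, so $B_k$ converges. ∎

**Theorem 5** Under Assumptions 1 and 2, Algorithm 1 has R-order at least $\sqrt{\tau_n}$. If only $o(k)$ of the first $k$ iterations are skips, its R-order is at least $\tau_n$.

**Proof**

We first count the updates. Call a gap *long* if it contains two or more skips. For large $N$, let $J$ be the number of long gaps which begin in $[N,2N)$.

By (4.14), the second iteration of such a gap has $\sigma_k>\delta_{2N}$. The doubling property then limits the length of the gap to

$$2+\log_2(T/\delta_{2N})=O(\sqrt N).$$

The update which follows it therefore occurs before iteration $3N$, and it has $\|v\|>\delta_{2N}$.

Take $t=Cq^N$, with $C$ fixed so that $t\ge\varepsilon_{N-1}$ for all large $N$. Summing (4.5) over the updates in $[N,3N)$ gives

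$$0\le\Phi_t(E_{3N})\le\Phi_t(E_N)+2N\log(40/\gamma^2)-J\log(\delta_{2N}/t).$$

By Theorem 4 the matrices $E_N$ are bounded, so $\Phi_t(E_N)=O(N)$. Moreover

$$\log(\delta_{2N}/t)=N\log(1/q)-O(\sqrt N).$$

Hence $J=O(1)$. Summing over dyadic values of $N$, we see that only $O(\sqrt k)$ of the first $k$ iterations lie in long gaps. Every other late skip is followed at once by an update. So the first $k$ iterations contain at least $k/2-O(\sqrt k)$ updates.

Now number the sufficiently late updates $j=0,1,\dots$. If update $j$ occurs at iteration $k$, put $k_j=k$ when it is rank-one and $k_j=k-1$ when it is rank-two. The $k_j$ increase strictly, and update $j$ has error at most $\varepsilon_{k_j}$. By (4.11), its vector $v$ satisfies

$$\|v\|=\sigma_{k_j}\ge\kappa\,\varepsilon_{k_j+1}/\varepsilon_{k_j}\ge\kappa\,\varepsilon_{k_{j+1}}/\varepsilon_{k_j}$$

for a constant $\kappa>0$. Lemma 3 gives

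$$\liminf|\log\varepsilon_{k_j}|^{1/j}\ge\tau_n.$$

Since $\varepsilon_k$ decreases, both assertions follow from the number of updates made by iteration $k$. ∎

## 5 A limit on the order of any gradient method

By Theorem 4, Algorithm 1 eventually evaluates $f$ and $g$ at just one point per iteration. We now consider any deterministic method which generates points $x_0,x_1,\dots$, each determined by the values of $f$ and $g$ at the earlier ones. Every evaluation point counts as a member of the sequence.

Bounds on the order of root-finding methods in one variable go back to Brent, Winograd & Wolfe (1973). Our proof builds the function in response to the method, in the manner of Nemirovsky & Yudin (1983).

**Theorem 6** For every such method and every $n\ge2$ there is a function $f\in C^3(\mathbb R^n)$, with bounded third derivatives and $\|G(x)-I\|\le1/8$ everywhere, whose minimizer satisfies

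$$\|x_k-x^*\|\ge\exp(-C\tau_{n-1}^{\,k})\quad\text{for all }k.$$

The constant $C$ depends only on $n$.

**Proof**

Let $\omega$ be a smooth function which equals one near the origin and vanishes outside the unit ball. For a small $\eta\in(0,1/16]$, to be fixed below, define

$$\eta_k=2^{-k}\eta,\qquad d_k=1\ \ (k<0),\qquad d_k=\eta_kd_{k-1}d_{k-n}/7\ \ (k\ge0).\tag{5.1}$$

Thus $d_k\le d_{k-1}/16$ for $k\ge0$.

We construct functions $f_k$ with minimizers $z_k$, starting from $f_0=\|x\|^2/2$. The point $x_k$ is the one which the method chooses after seeing the values and gradients of $f_k$ at $x_0,\dots,x_{k-1}$.

Any $n$ points lie in a hyperplane. So there is an affine function $\ell_k$, with gradient of unit length, which vanishes at $x_j$ for $\max(0,k-n+1)\le j\le k$. Let $\ell_{-1}$ be any affine function with unit gradient and $\ell_{-1}(z_0)=2$. We shall arrange that

$$|\ell_k(z_{k+1})|\ge2d_k,\qquad\|z_{k+1}-z_k\|\le9d_k.\tag{5.2}$$

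Suppose that this has been done at all earlier stages. Then, for $0\le j<k$,

$$\|z_k-x_j\|\ge|\ell_j(z_k)|\ge2d_j-9\sum_{l>j}d_l>d_j.\tag{5.3}$$

If $|\ell_k(z_k)|\ge2d_k$ we put $f_{k+1}=f_k$. Otherwise we put $f_{k+1}=f_k+\varphi_k$, where

$$\varphi_k(x)=\eta_kR\,\ell_k(x)\,\tilde\ell(x)\,\omega\Big(\frac{x-z_k}{R}\Big),\qquad R=d_{k-n},\qquad\tilde\ell(x)=\frac{d_{k-1}\,\ell_{k-1}(x)}{\ell_{k-1}(z_k)}.$$

We have $\tilde\ell(z_k)=d_{k-1}\le R$, $\|\nabla\tilde\ell\|\le1/2$ and $|\ell_k(z_k)|\le R\le1$. Rescaling by $R$ shows that $\varphi_k$ and its derivatives up to order three are bounded by $C_0\eta_k$, where $C_0$ depends only on $\omega$. We fix $\eta$ so that $2C_0\eta\le1/8$. Then every $f_k$ has its Hessian within $1/8$ of $I$.

Both $\varphi_k$ and its gradient vanish at every $x_j$ with $j<k$. If $j\le k-n$ this is because, by (5.3), $x_j$ lies outside the support. If $j>k-n$ it is because both affine factors vanish at $x_j$. The information already given to the method is therefore preserved.

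To verify (5.2), observe that

$$\nabla f_{k+1}(z_k)=\nabla\varphi_k(z_k)=7d_k(\nabla\ell_k+\xi),\qquad\|\xi\|\le d_k/d_{k-1}\le1/16.$$

By the Hessian bound, the displacement $\zeta=z_{k+1}-z_k$ satisfies $\|\zeta+\nabla\varphi_k(z_k)\|\le\|\zeta\|/8$. Hence $\|\zeta\|\le9d_k$ and

$$|\nabla\ell_k^T\zeta|\ge\big(7-\tfrac7{16}-\tfrac98\big)d_k\ge5d_k.$$

Since $|\ell_k(z_k)|<2d_k$, this proves (5.2).

The functions $f_k$ and their first three derivatives converge uniformly. Their limit $f$ has the stated derivative bounds, and its minimizer is $x^*=\lim z_k$. The method generates the points $x_k$ when applied to $f$, and (5.3) gives $\|x_k-x^*\|\ge d_k$.

Finally, (5.1) shows that the numbers

$$b_k=-\log d_k+(k+n+1)\log2+\log(7/\eta)$$

satisfy $b_k=b_{k-1}+b_{k-n}$ for $k\ge0$. The powers of $\tau_{n-1}$ satisfy the same recurrence. By induction, $-\log d_k\le b_k\le C\tau_{n-1}^{\,k}$. ∎

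## 6 Discussion and Conclusions

We have shown that a search in the plane of the quasi-Newton and steepest descent directions can do two jobs for SR1. It restores descent, as Bartholomew-Biggs (2003) anticipated. Near a strong local minimizer it also finds a pivot bounded away from zero whenever the full step fails, and this is why it is needed only finitely often. Our test (2.4) on the composite step and the rank-two correction are additions to his proposal. With them, Q-superlinear convergence requires no hypothesis on the independence of the steps, the size or definiteness of the matrices, or the frequency of skips.

Theorems 5 and 6 can be compared in terms of work. Under Assumptions 1 and 2, as $\epsilon\to0$, Algorithm 1 reaches an error $\epsilon$ in at most

$$(2+o(1))\,\frac{\log\log(1/\epsilon)}{\log\tau_n}$$

evaluations. Every deterministic method needs at least

$$(1-o(1))\,\frac{\log\log(1/\epsilon)}{\log\tau_{n-1}}$$

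on some function satisfying the same assumptions. By (1.3), the ratio of the two coefficients tends to two as $n$ grows. It tends to one for runs in which skips have density zero. We have not determined whether the factor two is really incurred. Brent's (1973) difference methods avoid it, but they use evaluations made solely to estimate derivatives, whereas Algorithm 1 learns only from its own steps.

The rates proved here are asymptotic and assume exact arithmetic, and we have not tested the algorithm numerically. Theorem 3 does not exclude convergence to a saddle point. Theorem 6 does not cover randomized methods, or classes restricted to analytic functions.

Theorems 1 and 2 do not require $G^*$ to be positive definite. They may therefore be useful in constrained optimization, where SR1 is a natural way of estimating an indefinite Hessian of the Lagrangian.

## 7 References

Ashcraft, C., Grimes, R.G. and Lewis, J.G., Accurate symmetric indefinite linear equation solvers, SIAM J. Matrix Anal. Appl., Vol 20, pp 513-561, 1998.

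Bartholomew-Biggs, M.C., A Newton method with a two-dimensional line search, Advanced Modeling and Optimization, Vol 5, No 3, 2003.

Brent, R.P., Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal., Vol 10, pp 327-344, 1973.

Brent, R.P., Winograd, S. and Wolfe, P., Optimal iterative processes for root-finding, Numer. Math., Vol 20, pp 327-341, 1973.

Broyden, C.G., Dennis, J.E. and Moré, J.J., On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl., Vol 12, pp 223-245, 1973.

Byrd, R.H., Khalfan, H.F. and Schnabel, R.B., Analysis of a symmetric rank-one trust region method, SIAM J. Optimization, Vol 6, pp 1025-1039, 1996.

Byrd, R.H. and Nocedal, J., A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., Vol 26, pp 727-739, 1989.

Conn, A.R., Gould, N.I.M. and Toint, Ph.L., Convergence of quasi-Newton matrices generated by the symmetric rank one update, Math. Prog., Vol 50, pp 177-195, 1991.

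Dennis, J.E. and Moré, J.J., Quasi-Newton methods, motivation and theory, SIAM Review, Vol 19, pp 46-89, 1977.

Gay, D.M., Some convergence properties of Broyden's method, SIAM J. Numer. Anal., Vol 16, pp 623-630, 1979.

Kelley, C.T. and Sachs, E.W., Local convergence of the symmetric rank-one iteration, Comput. Optim. Appl., Vol 9, pp 43-63, 1998.

Khalfan, H.F., Byrd, R.H. and Schnabel, R.B., A theoretical and experimental study of the symmetric rank-one update, SIAM J. Optimization, Vol 3, pp 1-24, 1993.

Nemirovsky, A.S. and Yudin, D.B., "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, preprint, arXiv:2612.45875.

Ortega, J.M. and Rheinboldt, W.C., "Iterative Solution of Nonlinear Equations in Several Variables", Academic Press, 1970.

Polak, E., A globally converging secant method with applications to boundary value problems, SIAM J. Numer. Anal., Vol 11, pp 529-537, 1974.

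Schuller, G., On the order of convergence of certain quasi-Newton methods, Numer. Math., Vol 23, pp 181-192, 1974.

Ye, H., Lin, D., Chang, X. and Zhang, Z., Towards explicit superlinear convergence rate for SR1, Math. Prog., Vol 199, pp 1273-1303, 2023.
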